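# A short proof of the limit theory for convolutional functional autoregressive models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu, Xiao and Chen (2016) proved a central limit theorem for the cubic spline estimator in convolutional functional autoregressive models, together with bounds on its asymptotic bias and variance. We give a short proof of these results for every autoregressive order, after correcting a misprinted sign and a misprinted lag index. The process is stationary and causal, the Ornstein–Uhlenbeck noise has known parameters, and the convolution functions are continuously differentiable. The central limit theorem holds for a fixed number $k$ of splines, with $T$ curves observed on a regular grid of mesh $1/N$ and $T=o(N^2)$. The main step is an elementary two-sided inequality between the information norm of the model and the $L_2$ norm. For convolution functions of smoothness $\zeta\ge1$ it gives the variance bound $O(k)$ and the bias bound $O(k^{1/2-\min(\zeta,4)})$. The latter improves the original bound by a factor of $k$.

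**Keywords:** Functional time series; Sieve estimation; Spline methods; Reproducing kernel Hilbert space

## 1. Introduction

Curves recorded in sequence, such as yield curves, mortality curves and volatility smiles, are usually serially dependent. Their analysis combines functional data methods (Ramsay and Silverman, 2005; Horváth and Kokoszka, 2012) with tools for dependent processes (Hörmann and Kokoszka, 2010). The standard linear model is the functional autoregression of Bosq (2000),

$$X_t=\Delta_1X_{t-1}+\cdots+\Delta_pX_{t-p}+\varepsilon_t .$$

For general operators $\Delta_i$, estimation requires regularization. Weak convergence, rates and prediction have been studied by Mas (2007), Caponera and Panaretos (2022), and Mas and Roche (2026).

Liu, Xiao and Chen (2016), henceforth LXC, took the $\Delta_i$ to be convolutions and estimated the convolution functions with B-splines. Their main result is a central limit theorem, together with the orders of the asymptotic bias and variance. It appears as Theorems 3 and 4 for $p=1$, and as Theorems 5 and 6 for general $p$. The proof, which is the only one we know of, uses ten lemmas. Its hardest parts are a lower eigenvalue bound based on Fourier transforms of truncated B-splines, and entrywise estimates of matrices built from derivatives of the autocovariances.

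In this article we replace these calculations by one inequality that does not involve splines: the information norm of the model is equivalent to the $L_2$ norm of the convolution functions. This simplifies the theory in three ways. First, the lower bound comes from two explicit covariances, and the upper bound from one integration by parts. Second, the bias and variance bounds each take a few lines, and the bias bound gains a power of $k$. Third, the effect of observing the curves on a grid is controlled by a single mean square estimate. All orders $p$ are treated at once. As in LXC, the noise parameters are known, the grid is regular, and $k$ is fixed in the central limit theorem.

Several ideas come from earlier work. From LXC we keep the limiting bilinear form, the use of the innovations to bound it from below, the triangular structure in the lags, and the coupling method of Wu (2005). The reproducing kernel treatment of correlated errors and of finite designs is due to Parzen (1961) and Sacks and Ylvisaker (1966). Bounding a projection through equivalent norms is the argument of Céa (1964), and the projection view of spline regression is developed in Huang (2003). Our lower bound is a one-dimensional relative of the Lions–Nečas inequality (see Amrouche et al., 2015), although that inequality is not used. Kernel recovery is studied as an ill-posed problem by Zhang et al. (2025), and the role of rough inputs by Wang et al. (2026).

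Sections 2 and 3 describe the model and the estimator. Section 4 states the results, and the Appendix proves them. No result of LXC is used in the proofs. Besides textbook facts, we rely on the spline approximation bound (8) and on a general central limit theorem for stationary sequences, stated before Lemma 3.

We use the following notation. The $L_2$ and maximum norms of a function on its domain are $\|f\|$ and $\|f\|_\infty$. For $f=(f_1,\dots,f_p)$ we put $\|f\|^2=\sum_i\|f_i\|^2$. The class $C^\zeta$ consists of functions with $\lfloor\zeta\rfloor$ continuous derivatives, the last being Hölder of order $\zeta-\lfloor\zeta\rfloor$ when $\zeta$ is not an integer. For $f$ on $[-1,1]$ and $x$ on $[0,1]$,

$$(f*x)(s)=\int_0^1f(s-u)x(u)\,du,\qquad s\in[0,1].$$

The positive constants $c$ and $C$ depend only on the model and may change from line to line.

## 2. Convolutional functional autoregressive models

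The CFAR($p$) model is

$$X_t=\sum_{i=1}^p\phi_i*X_{t-i}+\varepsilon_t,\qquad t\in\mathbb Z. \tag{1}$$

The $\varepsilon_t$ are independent stationary Ornstein–Uhlenbeck processes on $[0,1]$. They satisfy $d\varepsilon_t(s)=-\rho\varepsilon_t(s)\,ds+\sigma\,dW_t(s)$ with $\rho,\sigma>0$, and have covariance

$$K_s(u)=E\,\varepsilon_t(s)\varepsilon_t(u)=\omega e^{-\rho|s-u|},\qquad \omega=\sigma^2/(2\rho).$$

**Assumption A.** Each $\phi_i$ belongs to $C^1[-1,1]$. The process $X$ is a weakly stationary solution of (1) with $E\|X_t\|^2<\infty$, and $\varepsilon_t$ is independent of $(X_{t-1},X_{t-2},\dots)$.

Define operators on $L_2[0,1]$ by $\Psi_\ell=0$ for $\ell<0$, $\Psi_0=I$, and $\Psi_\ell x=\sum_i\phi_i*\Psi_{\ell-i}x$ for $\ell\ge1$.

**Proposition 1.** *Under Assumption A, there is $\lambda\in(0,1)$ such that*

$$\|\Psi_\ell\|\le C\lambda^\ell,\qquad X_t=\sum_{\ell\ge0}\Psi_\ell\,\varepsilon_{t-\ell}. \tag{2}$$

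In particular, $X$ is centered, Gaussian, strictly stationary and ergodic.

**Remark 1.** LXC work under a root condition on the numbers $\kappa_i=\sup_s\|\phi_i(s-\cdot)\|$, which amounts to $\sum_i\kappa_i<1$. In that case (2) is immediate from $\|\Psi_\ell\|\le\sum_i\kappa_i\|\Psi_{\ell-i}\|$, and the series in (2) is the stationary solution. Thus Assumption A covers their setting. Proposition 1 serves only to dispense with the root condition.

## 3. Estimation

The curves $X_1,\dots,X_T$ are observed at $s_n=n/N$, $n=0,\dots,N$. Write $g(\mathbf s)$ for the vector of values of $g$ on this grid, $\Sigma$ for the covariance matrix of $\varepsilon_t(\mathbf s)$, and $\tilde X_t$ for the linear interpolant of $X_t(\mathbf s)$. For $f=(f_1,\dots,f_p)$ put

$$Y_tf=\sum_{i=1}^pf_i*X_{t-i},\qquad \tilde Y_tf=\sum_{i=1}^pf_i*\tilde X_{t-i}.$$

Then (1) reads $X_t=Y_t\phi+\varepsilon_t$.

For $k\ge4$, let $\mathbf S_k\subset C^2[-1,1]$ be the $k$-dimensional space of cubic splines with equally spaced knots. Let $e_1,\dots,e_{pk}$ be the basis of $\mathbf S_k^p$ obtained by placing one B-spline in one coordinate, and let $\mathbf M_t$ have columns $(\tilde Y_te_j)(\mathbf s)$. With $\rho$ and $\sigma$ given, the estimator of LXC is

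$$\hat\beta_k=\Big(\sum_{t=p+1}^T\mathbf M_t'\Sigma^{-1}\mathbf M_t\Big)^{-1}\sum_{t=p+1}^T\mathbf M_t'\Sigma^{-1}X_t(\mathbf s),\qquad \hat\phi_k=\sum_j(\hat\beta_k)_je_j. \tag{3}$$

The inverse will be shown to exist with probability tending to one. When it does not exist, $\hat\beta_k$ may be defined arbitrarily.

## 4. Theoretical properties

### 4.1. Sieve framework

Let $H$ be the space of absolutely continuous functions on $[0,1]$ with square integrable derivative. Equip it with the inner product

$$\begin{aligned}\sigma^2\langle g,h\rangle&=2\rho\, g(0)h(0)+\int_0^1(g'+\rho g)(h'+\rho h)\\&=\rho\, g(0)h(0)+\rho\, g(1)h(1)+\int_0^1(g'h'+\rho^2gh).\end{aligned} \tag{4}$$

Its norm $|g|_H$ is equivalent to $\|g\|+\|g'\|$. We write $\|Z\|_P=(EZ^2)^{1/2}$ for a real random variable, and $\|G\|_P=(E|G|_H^2)^{1/2}$ for a random element of $H$. Define

$$I_t(g)=\frac{2\rho}{\sigma^2}\,g(0)\varepsilon_t(0)+\frac1\sigma\int_0^1(g'+\rho g)\,dW_t .$$

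By the Itô isometry, for every square integrable $G$ that is independent of $\varepsilon_t$,

$$EI_t(G)=0,\qquad\|I_t(G)\|_P=\|G\|_P. \tag{5}$$

Since $K_s'(u)+\rho K_s(u)=\sigma^2e^{-\rho(s-u)}1_{\{u<s\}}$, we also have

$$\langle g,K_s\rangle=g(s),\qquad I_t(K_s)=\varepsilon_t(s). \tag{6}$$

The information form of the model is $a(f,g)=E\langle Y_tf,Y_tg\rangle$. The whole argument rests on the next inequality.

**Theorem 1.** *Under Assumption A, for all $f\in C^1[-1,1]^p$,*

$$c\|f\|^2\le a(f,f)\le C\|f\|^2. \tag{7}$$

Let $\mathbf Q_k:C[-1,1]\to\mathbf S_k$ be the quasi-interpolation operator of Schumaker (1981, Section 6.4). It is shown there that, for $g\in C^\zeta[-1,1]$,

$$\|g-\mathbf Q_kg\|_\infty=O(k^{-\min(\zeta,4)}). \tag{8}$$

Put $\tilde\phi_k=(\mathbf Q_k\phi_1,\dots,\mathbf Q_k\phi_p)$ and $r_k=\phi-\tilde\phi_k$, and let $\tilde\beta_k$ be the coefficient vector of $\tilde\phi_k$. Define

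$$(\mathbf A_t)_{jl}=\langle Y_te_j,Y_te_l\rangle,\qquad(\mathbf u_t)_j=\langle Y_te_j,Y_tr_k\rangle,\qquad(\mathbf z_t)_j=I_t(Y_te_j),$$

$$\Gamma_k=E\mathbf A_t,\qquad\mu_k=E\mathbf u_t,\qquad\mathbf b_k=\Gamma_k^{-1}\mu_k .$$

Theorem 1 shows that $\Gamma_k$ is invertible. Expanding the inner products by (4) gives the integral expressions used in LXC, subject to Remark 2 below. The equation $\Gamma_k\mathbf b_k=\mu_k$ says that

$$d_k=\sum_j(\mathbf b_k)_je_j\quad\text{is the $a$-orthogonal projection of $r_k$ onto }\mathbf S_k^p. \tag{9}$$

### 4.2. Asymptotic properties for CFAR($p$) models

The long-run variance of a stationary process is the sum of its autocovariances over all lags.

**Theorem 2.** *Suppose that Assumption A holds, that $\rho$ and $\sigma$ are given, and that $k$ is fixed. If $T\to\infty$ and $N^2/T\to\infty$, then*

$$\sqrt T\,(\hat\beta_k-\tilde\beta_k-\mathbf b_k)\xrightarrow{d}N(0,\Sigma_k),\qquad\Sigma_k=\Gamma_k^{-1}\Upsilon_k\Gamma_k^{-1},$$

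*where $\Upsilon_k$ is the long-run variance of $\mathbf u_t+\mathbf z_t-\mathbf A_t\mathbf b_k$.*

Let $\mathbf B_{k,i}(s)\in\mathbb R^{pk}$ list the $i$th coordinates of $e_1(s),\dots,e_{pk}(s)$. The pointwise asymptotic bias and variance are

$$b_{k,i}(s)=\mathbf B_{k,i}(s)'\mathbf b_k-r_{k,i}(s),\qquad\sigma_{k,i}^2(s)=\mathbf B_{k,i}(s)'\Sigma_k\mathbf B_{k,i}(s).$$

Multiplying by $\mathbf B_{k,i}(s)'$ in Theorem 2 gives the pointwise limit.

**Corollary 1.** *Under the conditions of Theorem 2, for $s\in[-1,1]$ and $i=1,\dots,p$,*

$$\sqrt T\,\big(\hat\phi_{k,i}(s)-\phi_i(s)-b_{k,i}(s)\big)\xrightarrow{d}N\big(0,\sigma_{k,i}^2(s)\big).$$

**Theorem 3.** *Suppose that Assumption A holds and that $\phi_i\in C^{\zeta_i}[-1,1]$ with $\zeta_i\ge1$. Let $\zeta_0=\min\{\zeta_1,\dots,\zeta_p,4\}$. Then, for $i=1,\dots,p$, as $k\to\infty$,*

$$\|b_{k,i}\|_\infty=O(k^{-\zeta_0+1/2}),\qquad\|\sigma_{k,i}^2\|_\infty=O(k).$$

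Theorem 2 gives Theorems 3 and 5 of LXC, where $\phi_i$ is assumed to have smoothness greater than one. Theorem 3 implies their Theorems 4 and 6, which assume $\zeta_i\ge2$ and bound the bias by $O(k^{-\zeta_0+3/2})$. We do not claim that the new exponent is optimal.

**Remark 2.** We correct two misprints in the statements of LXC.

(i) Their Theorems 3 and 5 print $+\mathbf A_t\mathbf b_k$ in the definition of $\Upsilon_k$. The expansions (A.6) and (A.23) of that paper, from which those theorems are deduced, have the minus sign used here. Our proof of Theorem 3 covers both signs, so the variance bound also holds for the matrix as printed.

(ii) In their Theorem 5, the lag $q-h$ in the formula for $\mu_{k,h}$ should be $h-q$. This makes $\mu_k=E\mathbf u_t$, as their proof requires.

## Appendix

Assumption A is in force throughout.

**Proof of Proposition 1.** Write (1) as $\mathbf X_t=\Delta\mathbf X_{t-1}+(\varepsilon_t,0,\dots,0)'$, where $\mathbf X_t=(X_t,\dots,X_{t-p+1})'$ and $\Delta$ is the companion operator on complex $L_2[0,1]^p$. Since $\Delta$ is a nilpotent shift plus a compact operator, $\Delta^p$ is compact.

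Suppose that the spectral radius of $\Delta$ is at least one. Then $\Delta^*v=zv$ for some $v\ne0$ and $|z|\ge1$. We have $v_1\ne0$, since otherwise the equation gives $v_{i+1}=zv_i$ and so $v=0$. The $L_2$ inner product $y_t=(\mathbf X_t,v)$ satisfies

$$\operatorname{Var}y_t=|z|^2\operatorname{Var}y_{t-1}+\operatorname{Var}(\varepsilon_t,v_1).$$

The last term is positive, because $e^{-\rho|u|}$ has a strictly positive Fourier transform. This contradicts stationarity.

Hence $\|\Delta^\ell\|\le C\lambda^\ell$ for some $\lambda<1$. The upper left block of $\Delta^\ell$ is $\Psi_\ell$, and iterating the recursion gives (2). ■

**Lemma 1.** *Let $Z=\Psi_\ell\varepsilon_t$ with $\ell\ge0$. For $h$ piecewise $C^1$ on $[0,1]$ and $f\in C^1[-1,1]$,*

$$\sup_u\|Z(u)\|_P\le C\lambda^\ell,\qquad\Big\|\int_0^1h\,dZ\Big\|_P\le C\lambda^\ell\|h\|,\qquad\|f*Z\|_P\le C\lambda^\ell\|f\|.$$

*The same bounds, without the factor $\lambda^\ell$, hold for $Z=X_t$.*

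**Proof.** Consider the first two bounds. For $\ell=0$ they follow from $d\varepsilon_t=-\rho\varepsilon_t\,du+\sigma\,dW_t$ and the Itô isometry. For $\ell\ge1$, the function $Z=\sum_i\phi_i*\Psi_{\ell-i}\varepsilon_t$ is $C^1$, and (2) gives $\|Z\|_\infty+\|Z'\|_\infty\le C\lambda^\ell\|\varepsilon_t\|$, which suffices. Likewise $X_t$ is $\varepsilon_t$ plus a function whose $C^1$ norm is at most $C\sum_i\|X_{t-i}\|$.

For the third bound, integrate by parts:

$$(f*Z)'(s)=f(s)Z(0)-f(s-1)Z(1)+\int_0^1f(s-u)\,dZ(u).$$

The first two bounds then give

$$\|(f*Z)(s)\|_P+\|(f*Z)'(s)\|_P\le C\lambda^\ell\big(|f(s)|+|f(s-1)|+\|f\|\big).$$

Square this and integrate over $s\in[0,1]$, noting that

$$\int_0^1\big\{f(s)^2+f(s-1)^2\big\}\,ds=\|f\|^2. \tag{A.1}$$

The case $Z=X_t$ is identical. ■

**Proof of Theorem 1.** Since $a(f,f)=\|Y_tf\|_P^2$, the upper bound follows from Lemma 1.

For the lower bound, first take a single function $f\in C^1[-1,1]$. Put $g=f*\varepsilon_t$ and $q=e^{-\rho}$. For $s\in[0,1]$,

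$$\begin{aligned}E\big[\varepsilon_t(0)\,(g'+\rho g)(s)\big]&=\omega\int_0^1(f'+\rho f)(s-u)\,e^{-\rho u}\,du=\omega\{f(s)-qf(s-1)\},\\E\big[\varepsilon_t(1)\,(g'-\rho g)(s)\big]&=\omega\int_0^1(f'-\rho f)(s-u)\,e^{-\rho(1-u)}\,du=\omega\{qf(s)-f(s-1)\}.\end{aligned}$$

Indeed, the integrands are the $u$-derivatives of $-f(s-u)e^{-\rho u}$ and $-f(s-u)e^{-\rho(1-u)}$. Apply the Cauchy–Schwarz inequality to both left sides, square, and add. Since $(x-qy)^2+(qx-y)^2\ge(1-q)^2(x^2+y^2)$, we obtain

$$\omega(1-q)^2\{f(s)^2+f(s-1)^2\}\le2E\{g'(s)^2+\rho^2g(s)^2\}.$$

Integrating over $s$ and using (A.1) and (4),

$$\|f*\varepsilon_t\|_P^2\ge\frac{(1-e^{-\rho})^2}{4\rho}\,\|f\|^2. \tag{A.2}$$

Now let $f=(f_1,\dots,f_p)$ and $1\le j\le p$. The sum $\sum_{i\ge j}f_i*X_{t-i}$ is the centered variable $f_j*\varepsilon_{t-j}$ plus a term independent of $\varepsilon_{t-j}$. By (A.2) and Lemma 1,

$$c\|f_j\|\le\Big\|\sum_{i\ge j}f_i*X_{t-i}\Big\|_P\le\|Y_tf\|_P+C\sum_{i<j}\|f_i\|.$$

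Induction on $j$ gives $\|f_j\|\le C\|Y_tf\|_P$ for every $j$. ■

We next account for the grid. Let $\Pi_N$ be the orthogonal projection in $H$ onto the span of $K_{s_0},\dots,K_{s_N}$. By (6), these functions have Gram matrix $\Sigma$, so $\Pi_Ng=\sum_n(\Sigma^{-1}g(\mathbf s))_nK_{s_n}$. Using (6) again, for $g,h\in H$,

$$g(\mathbf s)'\Sigma^{-1}h(\mathbf s)=\langle\Pi_Ng,h\rangle=\langle\Pi_Ng,\Pi_Nh\rangle,\qquad g(\mathbf s)'\Sigma^{-1}\varepsilon_t(\mathbf s)=I_t(\Pi_Ng). \tag{A.3}$$

Put $Y_t^Nf=\Pi_N\tilde Y_tf$.

**Lemma 2.** *For each fixed $f\in C^2[-1,1]^p$, we have $\|Y_t^Nf-Y_tf\|_P=O(1/N)$, uniformly in $t$.*

**Proof.** Since $\Pi_N$ is a contraction, it suffices to bound $\tilde Y_tf-Y_tf$ and $Y_tf-\Pi_NY_tf$.

Let $h\in C[0,1]$ have antiderivative $F$. Let $\bar F$ be the step function equal to the average of $F$ on each grid cell. Then $\int F\,d\tilde X_t=\int\bar F\,dX_t$, and $\tilde X_t-X_t$ vanishes at $0$ and $1$. Integration by parts gives

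$$\int_0^1h\,(\tilde X_t-X_t)\,du=\int_0^1(F-\bar F)\,dX_t .$$

Since $|F-\bar F|\le\|h\|_\infty/N$, Lemma 1 bounds the $\|\cdot\|_P$ norm of this variable by $C\|h\|_\infty/N$. Taking $h=f_i(s-\cdot)$ and $h=f_i'(s-\cdot)$ yields $\|\tilde Y_tf-Y_tf\|_P=O(1/N)$.

Now let $g\in C^2[0,1]$ and $w=g-\Pi_Ng$. By (6), $w$ vanishes on the grid, so $\|w\|\le\|w'\|/N\le\sigma|w|_H/N$. Integrating by parts in (4),

$$|w|_H^2=\langle g,w\rangle=\sigma^{-2}\int_0^1(\rho^2g-g'')\,w\le\frac{\|\rho^2g-g''\|}{\sigma N}\,|w|_H .$$

Apply this to $g=Y_tf$, whose $C^2$ norm is at most a constant depending on $f$ times $\sum_i\|X_{t-i}\|$. ■

We use the following general theorem (Hannan, 1973; Wu, 2005). Let $\xi_t$ be a square integrable, time-invariant function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$. Let a dagger indicate that $\varepsilon_0$ has been replaced by an independent copy. If

$$\Theta=\sum_{t\ge0}\|\xi_t-\xi_t^\dagger\|_P<\infty,$$

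then $\xi_t$ has a long-run variance $V\le\Theta^2$, and $T^{-1/2}\sum_{t=1}^T(\xi_t-E\xi_t)\xrightarrow{d}N(0,V)$.

**Lemma 3.** *For $f,g\in C^1[-1,1]^p$, let*

$$\xi_t(f,g)=\langle Y_tf,Y_tg\rangle+I_t(Y_tf).$$

*This process has mean $a(f,g)$ and satisfies $\Theta\le C\|f\|(1+\|g\|)$.*

**Proof.** The mean is given by (5). A centered Gaussian element $G$ of $H$ satisfies $E|G|_H^4\le3\|G\|_P^4$, as one sees by expanding $|G|_H^2$ in an orthonormal basis and applying Minkowski's inequality. Hence any two such elements satisfy

$$\|\langle G_1,G_2\rangle\|_P\le\sqrt3\,\|G_1\|_P\|G_2\|_P. \tag{A.4}$$

By (A.4), (5) and (7), the term $t=0$ of $\Theta$ is at most $2\|\xi_0\|_P\le C\|f\|(1+\|g\|)$.

For $t\ge1$, put

$$D_tf=Y_tf-Y_t^\dagger f=\sum_if_i*\Psi_{t-i}(\varepsilon_0-\varepsilon_0^\dagger).$$

This is independent of $\varepsilon_t$, and $\|D_tf\|_P\le C\lambda^t\|f\|$ by Lemma 1. Moreover,

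$$\xi_t-\xi_t^\dagger=\langle D_tf,Y_tg\rangle+\langle Y_t^\dagger f,D_tg\rangle+I_t(D_tf).$$

The same three facts give $\|\xi_t-\xi_t^\dagger\|_P\le C\lambda^t\|f\|(1+\|g\|)$. Summing over $t$ finishes the proof. ■

**Proof of Theorem 2.** Let $\phi^\circ=\tilde\phi_k+d_k$, which has coefficient vector $\tilde\beta_k+\mathbf b_k$. Let $\boldsymbol\xi_t=\mathbf u_t+\mathbf z_t-\mathbf A_t\mathbf b_k$. Its $j$th entry is $\xi_t(e_j,\phi-\phi^\circ)$, and its mean is $\mu_k-\Gamma_k\mathbf b_k=0$. Since $\xi_t(f,g)$ is linear in $f$, Lemma 3 and the Cramér–Wold device give

$$T^{-1/2}\sum_t\boldsymbol\xi_t\xrightarrow{d}N(0,\Upsilon_k).$$

By the ergodic theorem, $T^{-1}\sum_t\mathbf A_t\to\Gamma_k$.

By (A.3) and $X_t=Y_t\phi+\varepsilon_t$, the normal equations for (3) are

$$\Big(\sum_t\mathbf A_t^N\Big)(\hat\beta_k-\tilde\beta_k-\mathbf b_k)=\sum_t\boldsymbol\xi_t^N,$$

where

$$(\mathbf A_t^N)_{jl}=\langle Y_t^Ne_j,Y_t^Ne_l\rangle,\qquad(\boldsymbol\xi_t^N)_j=\langle Y_t^Ne_j,\,Y_t\phi-Y_t^N\phi^\circ\rangle+I_t(Y_t^Ne_j).$$

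Replacing $Y_t^N$ by $Y_t$ turns these into $\mathbf A_t$ and $\boldsymbol\xi_t$. Here $Y_t^N$ acts only on finitely many fixed splines, which are $C^2$, and its values are independent of $\varepsilon_t$. Lemma 2, the Cauchy–Schwarz inequality and (5) therefore give, entrywise,

$$E|\mathbf A_t^N-\mathbf A_t|=O(1/N),\qquad E|\boldsymbol\xi_t^N-\boldsymbol\xi_t|=O(1/N).$$

It follows that $T^{-1}\sum_t\mathbf A_t^N\to\Gamma_k$ in probability, so this matrix is invertible with probability tending to one. It also follows that

$$T^{-1/2}\sum_t(\boldsymbol\xi_t^N-\boldsymbol\xi_t)=O_p(\sqrt T/N)=o_p(1).$$

Slutsky's lemma completes the proof. ■

**Proof of Theorem 3.** All norms on the space of cubic polynomials are equivalent. Rescaling each knot interval, of length $2/(k-3)$, to $[0,1]$ gives

$$\|f_i\|_\infty\le C\sqrt k\,\|f\|,\qquad f\in\mathbf S_k^p. \tag{A.5}$$

For the bias, (9) gives $a(d_k,d_k)\le a(r_k,r_k)$. By (7) and (8),

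$$\|d_k\|\le C\|r_k\|\le Ck^{-\zeta_0}. \tag{A.6}$$

Since $b_{k,i}=d_{k,i}-r_{k,i}$, the bounds (A.5), (A.6) and (8) yield $\|b_{k,i}\|_\infty\le Ck^{-\zeta_0+1/2}$.

For the variance, fix $i$ and $s$. Put $\theta=\Gamma_k^{-1}\mathbf B_{k,i}(s)$ and $f=\sum_j\theta_je_j$. By (7) and (A.5),

$$c\|f\|^2\le a(f,f)=\theta'\Gamma_k\theta=\theta'\mathbf B_{k,i}(s)=f_i(s)\le C\sqrt k\,\|f\|,$$

so $\|f\|^2\le Ck$. With either sign in Remark 2, $\sigma_{k,i}^2(s)=\theta'\Upsilon_k\theta$ is the long-run variance of

$$\theta'(\mathbf u_t+\mathbf z_t\mp\mathbf A_t\mathbf b_k)=\xi_t(f,\,r_k\mp d_k).$$

By Lemma 3 and (A.6), this is at most $C\|f\|^2(1+\|r_k\|+\|d_k\|)^2\le Ck$, uniformly in $s$. ■
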